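\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bI}{\breve I}
\newcommand{\bJ}{\breve J}
\newcommand{\bP}{\breve P}
\newcommand{\tV}{\widetilde V}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\rt}{\varnothing}

\begin{document}
\title{Tight Bounds for Imperfect-Recall Abstractions in Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large imperfect-information games are commonly solved through an imperfect-recall abstraction. Kroer and Sandholm bounded the resulting loss for chance-relaxed skew well-formed (CRSWF) abstractions. Their bound charges each kind of error at every one of a player's $H$ decisions. We determine the exact worst-case loss. Suppose that payoffs lie in $[0,1]$, that merged information sets differ by at most $\epsilon$ in payoffs, and that their transition distributions agree up to a factor $e^\eta$ and an additive term $\gamma$. Then every $\xi$-Nash equilibrium of the abstraction is a $(\xi+L)$-Nash equilibrium of the original game, where
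\[
L=1-(1-\epsilon)(1-\gamma)^H(1-\tau_H(\eta))\le \epsilon+H\gamma+\tfrac12\eta\sqrt H
\]
and $\tau_H(\eta)$ is the total variation distance between two binomial distributions. Thus reward error is paid only once, and relative probability error grows as $\sqrt H$. The value $L$ is optimal for all values of the parameters. A probability-weighted version of the bound holds for every CRSWF abstraction.

We also study strategies that only have small immediate regret. For them a loss of order $H\epsilon$ is unavoidable, and counterfactual regret minimization (CFR) can incur it. The factor $H$ disappears when regret is measured with values backed up through the abstraction. This gives stronger bounds for self-trembling equilibria and, in the absence of nature error, a CFR variant whose limiting regret in the original game is at most $2\epsilon$.
\end{abstract}

\section{Introduction}

Many extensive-form games are too large for equilibrium-finding algorithms. A standard remedy is to merge similar information sets, solve the smaller game, and play the resulting strategy in the original one. Practical abstractions often have imperfect recall, because forgetting the past frees memory for describing the present~\cite{Waugh09a}. The effect of abstraction on solution quality is delicate: even refining an abstraction can make its equilibria worse~\cite{Waugh09b}.

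Gilpin and Sandholm~\cite{GS07} gave conditions under which abstraction loses nothing. For lossy imperfect-recall abstraction, Lanctot et al.~\cite{Lanctot12} bounded the regret of CFR~\cite{Zinkevich07} in skew well-formed games by a sum of reward errors over all information sets. Kroer and Sandholm~\cite{KS16}, whose work is our starting point, allowed errors in nature's probabilities as well. They proved two algorithm-independent bounds for the resulting class of CRSWF games, one for strategies with small immediate regret and one for Nash equilibria. Both sum the errors along a path of play, so a reward error of $\epsilon$ at each of $H$ levels costs $2H\epsilon$. They observed that their bound for perfect-recall abstractions~\cite{KS14} has no such factor on the reward error.

Their later framework~\cite{KS18} covers more abstractions and approximate equilibria, and it decomposes the loss exactly once the strategies are known. It again has an error term for each information set, and its bounds are comparable to the earlier ones. \v{C}erm\'ak et al.~\cite{Cermak20} obtain guarantees in a different way, by refining the abstraction while solving it. In single-agent problems, the bounds for approximate state abstraction and approximate information states also pay an error in every period~\cite{Abel16,Russo20,Subramanian22}.

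We show that approximate Nash equilibria of a CRSWF abstraction pay for reward error once, with coefficient one, and that a relative error $\eta$ in probabilities costs order $\eta\sqrt H$ in place of $\eta H$ (Theorem~\ref{thm:nash}). The bound holds in general-sum games with any number of players, and it is exactly optimal (Theorem~\ref{thm:tight}). Some abstract profile always meets it, whether or not the abstraction has a Nash equilibrium (Corollary~\ref{cor:exist}). To our knowledge these are the first bounds for this class whose reward term is independent of the height, and the first with a matching lower bound.

Immediate regret behaves differently. CFR can stop at a strategy that has zero immediate regret and loses order $H\epsilon$ (Proposition~\ref{pro:cfr}). To remove the factor $H$ one therefore has to measure regret differently. We use \emph{bootstrapped} regret, and prove a self-trembling bound that has the form of the bound of~\cite{KS16} at one extreme and pays the reward error once at the other (Theorem~\ref{thm:regret}). When there is no nature error, running CFR on bootstrapped values also removes the factor $H$ (Theorem~\ref{thm:alg}).

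Several of our tools come from other areas. Averaging transitions over merged states, and weighting them by a policy's own visits, are familiar from reinforcement learning~\cite{SJJ94,VanRoy06}. Proposition~\ref{pro:compare} is a simulation lemma in the sense of Kearns and Singh~\cite{KearnsSingh02}; Lobel and Parr~\cite{LobelParr24} found the tight version for additive errors. The expression $(1-\gamma)^H(1-\tau_H)$, the hypothesis-testing argument behind it, and the extremal distributions come from the composition theorem for differential privacy of Kairouz, Oh, and Viswanath~\cite{KOV15}. Neller and Hnath~\cite{NH12} used dynamic programming over abstract information sets to speed up CFR. Our contribution is the equilibrium guarantees, their optimality, and the separation between the two notions of regret.

\section{Games, abstractions, and error terms}

Let $\Gamma$ be a finite extensive-form game with perfect recall and root $\rt$. An \emph{abstraction} $\Gamma'$ merges information sets that belong to the same player and have the same actions. We write $f(I)$ for the abstract set containing $I$, and $\cP(I')$ for the original sets, or \emph{members}, that make up $I'$. A behavioral strategy is \emph{abstract} if it agrees on merged sets. The leaves below $I$ form the set $Z_I$, and $|A|$ is the largest number of actions at an information set.

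For a profile $\sigma$, let $\pi^\sigma$ denote reach probability. Let $\pi^\sigma_i$, $\pi_0$ and $\pi^\sigma_{-i}$ be the contributions of Player $i$, of nature, and of everyone except Player $i$ (including nature). We put $\pi^\sigma_{-i}(I)=\sum_{s\in I}\pi^\sigma_{-i}(s)$. Unless stated otherwise, we fix a Player $i$ with payoff $u=u_i$ and abstract strategies $\sigma_{-i}$ for the others, and information sets are those of Player $i$. We call $I$ \emph{live} if $\pi^\sigma_{-i}(I)>0$.

\subsection{Values and equilibria}

To \emph{start at} a live set $I$ means to draw a node $s\in I$ with probability $\pi^\sigma_{-i}(s)/\pi^\sigma_{-i}(I)$. Let $V^\rho(I)$ be the expected payoff when play starts at $I$ and Player $i$ follows $\rho$. We write $V^\sigma$ for $V^{\sigma_i}$, and $V^*$ for the maximum over all of her strategies in $\Gamma$. We extend every value function to the root by taking its expectation at her first information set, using the payoff if she never moves. Error terms are extended in the same way, using zero if she never moves.

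A profile is a \emph{$\xi$-Nash equilibrium} of $\Gamma$ if $V^*(\rt)-V^\sigma(\rt)\le\xi$ for every player. It is a \emph{$\xi$-self-trembling equilibrium}~\cite{KS14} if also $V^*(I)-V^\sigma(I)\le\xi$ at every live $I$. In $\Gamma'$ only abstract deviations count. There, self-trembling means that every abstract set with a live member has a distribution $\nu$ over its live members from which no abstract deviation gains more than $\xi$.

The \emph{immediate regret} $r(I')$ is the largest gain from changing the action at $I'$ alone, when the member is drawn from a distribution $\nu$. CFR uses $\nu\propto\pi^\sigma_{-i}$. In~\cite{KS16}, $\nu\propto\pi^\sigma$ at reached sets, and at the other sets the player's own earlier choices may be weighted arbitrarily.

\subsection{CRSWF abstractions}

\begin{definition}[\cite{KS16}]
The abstraction $\Gamma'$ is \emph{CRSWF} if, for every Player $i$ and every two merged sets $I,\bI$ of hers, there is a bijection $\phi=\phi_{I,\bI}:Z_I\to Z_{\bI}$ such that for every $z\in Z_I$:
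\begin{enumerate}
\item the other players, excluding nature, have the same sequence of abstract sets and actions on the paths to $z$ and to $\phi(z)$;
\item Player $i$ has the same sequence of abstract sets and actions from $I$ to $z$ as from $\bI$ to $\phi(z)$.
\end{enumerate}
\end{definition}

All abstractions below are CRSWF, and $\phi_{I,I}$ is the identity. The \emph{height} $h(I)$ is the largest number of moves that Player $i$ can make from $I$ onward, counting the move at $I$. By Condition 2, merged sets have equal height. Height decreases strictly along play, so no abstract set is visited twice. Let $H$ be the largest height for any player.

The bounds of~\cite{Lanctot12,KS16} allow payoffs to be rescaled before they are compared. We do this by choosing a \emph{stake} $\lambda(I)>0$ for each $I$ and setting $\delta_{I,\bI}=\lambda(I)/\lambda(\bI)$. The \emph{reward error} at $z\in Z_I$ is
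\[
\epsilon^R_{I,\bI}(z)=|u(z)-\delta_{I,\bI}\,u(\phi(z))|.
\]
Payoffs are nonnegative, and $U$ bounds all the numbers $u(z)$ and $\delta_{I,\bI}u(\phi(z))$.

Stakes are \emph{inherited} at $I'$ if $\delta_{J,\bJ}=\delta_{I,\bI}$ whenever $I,\bI\in\cP(I')$ and $J,\bJ$ are the player's next information sets on the paths to some $z$ and to $\phi(z)$. We fix a family of abstract sets, called \emph{checkpoints}, that includes every set at which stakes are not inherited. The main case is $\lambda\equiv1$ with no checkpoints. This choice is available for every CRSWF abstraction.

\subsection{Error terms}

A \emph{step} from a live set $I$ with action $a$ starts at $I$, plays $a$, and continues under $\sigma$. It ends at the player's next information set or at a leaf. If $f(I)$ is a checkpoint, it instead runs all the way to a leaf. Let $P(o\mid I,a)$ be the probability that the step ends at $o$. With $V^\sigma(z)=u(z)$, perfect recall gives
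\[
V^\sigma(I)=\sum_a\sigma(I,a)\sum_oP(o\mid I,a)V^\sigma(o).
\]

To compare the steps from live merged sets $I$ and $\bI$, we label their endpoints. From $I$, a leaf $z$ has label $z$, and a set $J$ has label $(f(J),\lambda(J))$. From $\bI$, the leaf $\phi(z)$ has label $z$, and a set $\bJ$ has label $(f(\bJ),\delta_{I,\bI}\lambda(\bJ))$. Let $P$ and $\bP$ be the two distributions of labels. For $\eta\ge0$ put
\[
d_\eta(P,\bP)=\max_E\max\{P(E)-e^\eta\bP(E),\ \bP(E)-e^\eta P(E)\},
\]
where $E$ ranges over sets of labels. In particular, $d_0$ is total variation distance. This one quantity replaces the transition and distribution errors of~\cite{KS16}.\footnote{The distribution error of~\cite{KS16} is defined from nature's probabilities alone. It has to be read with the beliefs induced by $\sigma_{-i}$, since the bounds can otherwise fail (Appendix~\ref{app:beliefs}). Our comparisons use that reading.}

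Choose any \emph{tolerances} $\epsilon\in[0,U]$, $\eta\ge0$ and $\gamma\in[0,1]$. Put $p=e^\eta/(1+e^\eta)$ and $q=1-p$, and let $\tau_H(\eta)$ be the total variation distance between $\mathrm{Bin}(H,p)$ and $\mathrm{Bin}(H,q)$. Define
\begin{equation}\label{eq:L}
L=U-(U-\epsilon)(1-\gamma)^H(1-\tau_H(\eta))\ \le\ \epsilon+U\bigl(H\gamma+\tfrac12\eta\sqrt H\bigr).
\end{equation}
The inequality follows from the Hellinger bound $\tau_H^2\le1-(4pq)^H\le H(p-q)^2$ and from $p-q=\tanh(\eta/2)\le\eta/2$.

Errors beyond the tolerances are charged in expectation. For live $I$, let
\begin{align*}
e(I,a)&=\max\Bigl[\sum_zP(z\mid I,a)\bigl(\epsilon^R_{I,\bI}(z)-\epsilon\bigr)^++U\bigl(d_\eta(P,\bP)-\gamma\bigr)^+\Bigr],\\
\cE(I)&=\max_a\Bigl[e(I,a)+\sum_JP(J\mid I,a)\,\cE(J)\Bigr],\qquad B(I)=L+\cE(I).
\end{align*}
The first maximum is over live $\bI\in\cP(f(I))$ and abstract $\sigma_i$; the latter matters only at checkpoints. The sums are over the leaves and the information sets, respectively, at which the step can end. Without checkpoints, the reward error of a leaf is therefore counted only at the player's last decision before that leaf.

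\begin{definition}
The abstraction is \emph{$(\epsilon,\eta,\gamma)$-accurate} if there are no checkpoints and $e\equiv0$ for every player and every abstract profile. In that case $B\le L$ at all live sets and at the root.
\end{definition}

There is a sufficient condition that involves no strategies. Suppose that stakes are inherited everywhere, all reward errors are at most $\epsilon$, and each merged pair has a constant $c_{I,\bI}>0$ with
\begin{equation}\label{eq:ratio}
c_{I,\bI}\,\pi_0(\phi(z))\le\pi_0(z)\le e^\eta c_{I,\bI}\,\pi_0(\phi(z))\qquad(z\in Z_I).
\end{equation}
By Conditions 1 and 2, the ratios between the leaf distributions from $(I,a)$ and $(\bI,a)$ lie in an interval of the form $[c,e^\eta c]$. Both distributions sum to one, so the ratios lie in $[e^{-\eta},e^\eta]$. The paths to $z$ and $\phi(z)$ produce the same label. Hence the abstraction is $(\epsilon,\eta,0)$-accurate. The case $\eta=0$ of~\eqref{eq:ratio} is the condition on nature in~\cite{Lanctot12}.

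\subsection{Bootstrapped values}

Choose \emph{weights} $\mu(\cdot\mid I',a)$, each a distribution over the live members of $I'$. For an abstract $\sigma_i$, put $\tV^\sigma(z)=u(z)$ and, by induction on height,
\begin{align*}
\tQ^\sigma(I,a)&=\sum_{\bI}\mu(\bI\mid f(I),a)\,\delta_{I,\bI}\sum_oP(o\mid\bI,a)\,\tV^\sigma(o),\\
\tV^\sigma(I)&=\sum_a\sigma(I,a)\tQ^\sigma(I,a).
\end{align*}
This applies whether or not $I$ is live; the values are zero if $f(I)$ has no live member. Define $\tQ^*$ and $\tV^*$ in the same way, with a maximum over $a$ in place of the average. After division by $\lambda(I)$, all these values depend only on $f(I)$. The \emph{bootstrapped regret} and its accumulated form are
\[
\tilde r(I)=\max_a\tQ^\sigma(I,a)-\tV^\sigma(I),\qquad\Delta(I)=\tV^*(I)-\tV^\sigma(I).
\]
We call the weights \emph{on-path} if $\mu(\bI\mid I',a)\propto\pi^\sigma(\bI)\lambda(\bI)$ at every reached $I'$.

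Suppose that a step from $(\bI,a)$ can end at an information set $\bJ$. Then $f(I)$ is not a checkpoint, so by Condition 2 and inheritance,
\begin{equation}\label{eq:match}
\text{some $J$ directly following $(I,a)$ has the label of $\bJ$, and }\ \delta_{I,\bI}\tV(\bJ)=\tV(J).
\end{equation}
Here $\tV$ is $\tV^\sigma$ or $\tV^*$. By induction, all bootstrapped values lie in $[0,U]$. It also follows that $\Delta(I)\le\tilde r(I)+\max_J\Delta(J)$, where $J$ ranges over the sets directly following $I$ and an empty maximum is zero. So $\tilde r\le r$ everywhere implies $\Delta\le Hr$.

\section{Abstract near-equilibria pay for reward error once}

We begin with two propositions. The first says that bootstrapped values are close to true values. Define $V^\circ(z)=u(z)$ and $V^\circ(I)=\max_a\sum_oP(o\mid I,a)V^\circ(o)$. This is the best value when Player $i$ may deviate up to and including the first checkpoint and must follow $\sigma$ afterwards. Without checkpoints, $V^\circ=V^*$.

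\begin{proposition}\label{pro:compare}
For every abstract profile $\sigma$, all weights, and every live $I$,
\[
V^\circ(I)\le\tV^*(I)+B(I)\qquad\text{and}\qquad|V^\sigma(I)-\tV^\sigma(I)|\le B(I).
\]
\end{proposition}

\begin{proof}
We first show that if $d=d_\eta(P,\bP)$ and $x,y\ge0$, then
\begin{equation}\label{eq:overlap}
\sum_\ell\min\{xP(\ell),y\bP(\ell)\}\ge(1-d)\bigl(\min\{px,qy\}+\min\{qx,py\}\bigr).
\end{equation}
Let $E=\{\ell:xP(\ell)\le y\bP(\ell)\}$, $\alpha=P(E)$ and $\alpha'=\bP(E^c)$. The left side is $x\alpha+y\alpha'$. The definition of $d$ gives $e^\eta\alpha+\alpha'\ge1-d$ and $\alpha+e^\eta\alpha'\ge1-d$. The nonnegative solutions of these inequalities form a polyhedron whose vertices are among $(1-d)(1,0)$, $(1-d)(0,1)$ and $(1-d)(q,q)$. So the left side is at least $(1-d)\min\{x,y,q(x+y)\}$. Each of the three numbers in this minimum is at least $\min\{px,qy\}+\min\{qx,py\}$, which proves~\eqref{eq:overlap}.

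Now define
\[
\omega_h(x,y)=(U-\epsilon)(1-\gamma)^h\sum_{k=0}^h\binom hk\min\{p^kq^{h-k}x,\ q^kp^{h-k}y\}.
\]
Then $\omega_H(1,1)=U-L$, and $\omega_h(x,y)=(1-\gamma)W$ with $W=\omega_{h-1}(px,qy)+\omega_{h-1}(qx,py)$. Since the minimum is superadditive, $\omega_h(x,y)\le W\le\omega_{h-1}(x,y)\le Ux$. Applying~\eqref{eq:overlap} to each term of $\omega_{h-1}$ gives
\begin{equation}\label{eq:compose}
\sum_\ell\omega_{h-1}\bigl(xP(\ell),y\bP(\ell)\bigr)\ge(1-d)W\ge\omega_h(x,y)-xU(d-\gamma)^+.
\end{equation}

Let $(F,G)$ be one of the three pairs $(U-V^\circ,\tV^*)$, $(U-V^\sigma,\tV^\sigma)$ and $(V^\sigma,U-\tV^\sigma)$. We claim that for every live $I$ and all $x,y\ge0$,
\begin{equation}\label{eq:claim}
x\bigl(F(I)+\cE(I)\bigr)+yG(I)\ge\omega_{h(I)}(x,y).
\end{equation}
The proposition follows by taking $x=y=1$, because $\omega_{h(I)}(1,1)\ge U-L$.

We use induction on $h=h(I)$. Fix an action $a$. Put $F(I,a)=\sum_oP(o\mid I,a)F(o)$, and let $G(I,a)$ be $\tQ^*(I,a)$, $\tQ^\sigma(I,a)$ or $U-\tQ^\sigma(I,a)$ in the three cases. Fix a live $\bI$ merged with $I$. We assign nonnegative numbers $F_\ell,G_\ell$ to each label $\ell$ in the support of $P$ or $\bP$.
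\begin{itemize}
\item If $\ell$ is a leaf $z$, let $F_\ell=F(z)+(\epsilon^R_{I,\bI}(z)-\epsilon)^+$. Let $G_\ell$ be $\delta_{I,\bI}u(\phi(z))$ in the first two cases, and $U$ minus this number in the third. Then $F_\ell+G_\ell\ge U-\epsilon$.
\item Otherwise, by~\eqref{eq:match}, $\ell$ is the label of some $J$ directly following $(I,a)$. Let $G_\ell=G(J)$, which is the same for all such $J$. Let $F_\ell$ be the mean of $F(J)+\cE(J)$ under $P(\cdot\mid I,a)$ conditioned on the label $\ell$, or zero if $P(\ell)=0$.
\end{itemize}
Every label satisfies
\[
xP(\ell)F_\ell+y\bP(\ell)G_\ell\ge\omega_{h-1}\bigl(xP(\ell),y\bP(\ell)\bigr).
\]
Indeed, if $P(\ell)=0$ the right side is zero. For a leaf, the inequality holds even with $\omega_0$ on the right. For the remaining labels, apply the induction hypothesis to each $J$ with the arguments $(xP(\ell),y\bP(\ell))$, use $\omega_{h(J)}\ge\omega_{h-1}$, and average. When $h=1$ only leaves occur, so this also covers the base case.

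Summing over labels and using~\eqref{eq:compose} and the definitions of $e$ and $\cE$, we get
\[
x\bigl(F(I,a)+\cE(I)\bigr)+y\sum_\ell\bP(\ell)G_\ell\ge\omega_h(x,y).
\]
By~\eqref{eq:match}, the average of the last sum over $\bI\sim\mu(\cdot\mid f(I),a)$ is $G(I,a)$. Hence
\[
x\bigl(F(I,a)+\cE(I)\bigr)+yG(I,a)\ge\omega_h(x,y)\qquad\text{for every }a.
\]
In the first case, choose $a$ attaining $V^\circ(I)$; then $F(I)=F(I,a)$ and $G(I)\ge G(I,a)$. In the other two cases, average over $a\sim\sigma(I,\cdot)$. This proves~\eqref{eq:claim}.
\end{proof}

The bound $B$ does not depend on the weights, so we are free to fit them to a particular deviation. The second proposition does this in a way that reproduces the payoff of the deviation exactly.

\begin{proposition}\label{pro:project}
Suppose that there are no checkpoints. For every strategy $\rho$ of Player $i$ in $\Gamma$, there are weights and an abstract strategy $\beta$ with $\tV^\beta(\rt)=V^\rho(\rt)$. Consequently,
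\[
V^\beta(\rt)\ge V^\rho(\rt)-B(\rt).
\]
If $\rho=\sigma_i$ is abstract, one may take $\beta=\sigma_i$ and any on-path weights.
\end{proposition}

\begin{proof}
Let $\pi$ denote reach probability under $(\rho,\sigma_{-i})$. Put $w(I,a)=\pi(I)\rho(I,a)\lambda(I)$. Let $w(I',a)$ be its sum over $I\in\cP(I')$, and let $w(I')=\sum_aw(I',a)$. Define
\[
\beta(I',a)=\frac{w(I',a)}{w(I')},\qquad\mu(I\mid I',a)=\frac{w(I,a)}{w(I',a)},
\]
choosing arbitrarily when a denominator vanishes. For abstract $\rho$, these formulas permit the choices in the last sentence of the statement.

Let $v(I')$ and $v(I',a)$ be the common values of $\tV^\beta(I)/\lambda(I)$ and $\tQ^\beta(I,a)/\lambda(I)$ on $\cP(I')$. Then
\begin{align*}
\sum_{I\in\cP(I')}\pi(I)\tV^\beta(I)&=w(I')v(I')=\sum_aw(I',a)v(I',a)\\
&=\sum_{I\in\cP(I')}\sum_a\pi(I)\rho(I,a)\sum_oP(o\mid I,a)\tV^\beta(o).
\end{align*}
Sum over $I'$. By perfect recall, each information set or leaf $o$ that comes after a move of Player $i$ directly follows a unique pair $(I,a)$. Its coefficient on the right is therefore $\pi(o)$. Cancelling the information sets that appear on both sides leaves
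\[
\sum_{I\text{ first}}\pi(I)\tV^\beta(I)=\sum_{z\text{ after a move of }i}\pi(z)u(z).
\]
Adding the other leaves to both sides gives $\tV^\beta(\rt)=V^\rho(\rt)$. The inequality follows by applying Proposition~\ref{pro:compare} to $\beta$ at the player's first information sets.
\end{proof}

We can now prove the main results. The first concerns strategies with small regret at each abstract information set.

\begin{theorem}\label{thm:regret}
Let $\sigma$ be a profile of a CRSWF abstraction, with any stakes, checkpoints, tolerances and weights. For every player and every live $I$,
\begin{equation}\label{eq:general}
V^*(I)-V^\sigma(I)\le\max_\rho\ \mathbb E_{\rho,\sigma_{-i}}\Bigl[\sum_J\bigl(\Delta(J)+2B(J)\bigr)\Bigr].
\end{equation}
Here play starts at $I$, and $J$ ranges over $I$ and those later information sets on the path that directly follow a checkpoint.

In particular, suppose that the abstraction is $(\epsilon,\eta,\gamma)$-accurate and all bootstrapped regrets are at most $r$. Then $\sigma$ is an $(Hr+2L)$-self-trembling equilibrium of $\Gamma$. If the weights are on-path, it is also an $(Hr+L)$-Nash equilibrium of $\Gamma$.
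\end{theorem}

\begin{proof}
Proposition~\ref{pro:compare} gives $V^\circ(I)-V^\sigma(I)\le\Delta(I)+2B(I)$. By backward induction, some strategy $\rho$ attains $V^*$ at all live sets. Let $\rho^\circ$ follow $\rho$ from $I$ through the first checkpoint, and $\sigma_i$ afterwards. Then $V^{\rho^\circ}(I)\le V^\circ(I)$, and
\[
V^*(I)-V^{\rho^\circ}(I)=\mathbb E_{\rho,\sigma_{-i}}\bigl[V^*(J)-V^\sigma(J)\bigr].
\]
Here $J$ directly follows the first checkpoint, and the term is zero if there is no such $J$. Induction on height now gives~\eqref{eq:general}.

In an accurate abstraction only $J=I$ occurs, $B\le L$, and $\Delta\le Hr$. This proves the self-trembling claim. With on-path weights, Propositions~\ref{pro:compare} and~\ref{pro:project} give
\[
V^*(\rt)\le\tV^*(\rt)+L\le\tV^\sigma(\rt)+Hr+L=V^\sigma(\rt)+Hr+L.\qedhere
\]
\end{proof}

To compare this with Theorem 1 of~\cite{KS16}, make every abstract set a checkpoint, set the tolerances to zero, and take $\mu\propto\nu\lambda$. Then
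\[
\Delta(I)=\frac{\lambda(I)\,r(f(I))}{\sum_{\bI}\nu(\bI)\lambda(\bI)}\le\max_{\bI}\delta_{I,\bI}\,r(f(I)).
\]
The term $2B(I)$ becomes the largest value of twice the expected reward error plus $U$ times the $\ell_1$ distance between leaf distributions. Both terms are paid at every information set on the path, which is the form of their bound. With no checkpoints, reward error is paid at the last decision only. The probability error at $I$ then also stops at the next decision, whereas theirs includes all later moves of nature.

The second result concerns equilibria of the abstraction. Its hypotheses do not involve bootstrapped values.

\begin{theorem}\label{thm:nash}
Consider a CRSWF abstraction with any tolerances, stakes that are inherited everywhere (for example $\lambda\equiv1$), and no checkpoints.
\begin{enumerate}
\item[(a)] If $\sigma$ is a $\xi$-Nash equilibrium of $\Gamma'$, then each player gains at most $\xi+L+\cE(\rt)$ by deviating in $\Gamma$. In particular, if the abstraction is $(\epsilon,\eta,\gamma)$-accurate, $\sigma$ is a $(\xi+L)$-Nash equilibrium of $\Gamma$.
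\item[(b)] If the abstraction is $(\epsilon,\eta,\gamma)$-accurate with $\lambda\equiv1$, then every $\xi$-self-trembling equilibrium of $\Gamma'$ is a $(\xi+4L)$-self-trembling equilibrium of $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Proposition~\ref{pro:project} to a best response in $\Gamma$. The resulting $\beta$ is a permitted deviation in $\Gamma'$, so
\[
V^*(\rt)\le V^\beta(\rt)+B(\rt)\le V^\sigma(\rt)+\xi+L+\cE(\rt).
\]

For (b), fix any weights and let $\beta$ be an abstract strategy that maximizes $\tQ^*$ everywhere, so that $\tV^\beta=\tV^*$. For live merged sets $I,\bI$, Proposition~\ref{pro:compare} gives
\[
\Delta(I)=\Delta(\bI)\le V^\beta(\bI)-V^\sigma(\bI)+2L.
\]
Averaging over $\bI\sim\nu$ yields $\Delta(I)\le\xi+2L$. Now apply~\eqref{eq:general}.
\end{proof}

For example, suppose that there is no nature error and the reward error is $\epsilon$ at every level. Part (a) bounds the loss of a Nash equilibrium by $\epsilon$, where Theorem 2 of~\cite{KS16} gives $2H\epsilon$.

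Games with imperfect recall need not have a Nash equilibrium in behavioral strategies~\cite{Wichardt08}. The guarantee $L$ can nevertheless always be met.

\begin{corollary}\label{cor:exist}
Every $(\epsilon,\eta,\gamma)$-accurate abstraction has a profile that is both an $L$-Nash equilibrium and a $2L$-self-trembling equilibrium of $\Gamma$.
\end{corollary}

\begin{proof}
For small $\kappa>0$, let $\Sigma_\kappa$ be the set of abstract profiles that give every action probability at least $\kappa$. On $\Sigma_\kappa$ the family of live sets is constant, and every live set is reached. So the on-path weights and $\tQ^\sigma$ are continuous in $\sigma$. Map $\sigma$ to the set of all $\sigma'\in\Sigma_\kappa$ that maximize $\sum_a\sigma'(I,a)\tQ^\sigma(I,a)$ at every information set of every player. The objectives at merged sets are proportional, so this set is nonempty and convex. The correspondence has a closed graph, and Kakutani's theorem gives a fixed point.

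At the fixed point $\tilde r\le\kappa|A|U$. Apply Theorem~\ref{thm:regret} and take a convergent subsequence as $\kappa\to0$. The inequalities pass to the limit, because $V^*$ and $V^\sigma$ are continuous in $\sigma$ at the root and at every set that is live in the limit.
\end{proof}

\section{Lower bounds and algorithms}

We first show that $L$ is the exact worst-case loss, even with one player.

\begin{theorem}\label{thm:tight}
For all $H\ge1$, $U>0$, tolerances $(\epsilon,\eta,\gamma)$ and integers $m\ge2$, there is a one-player game with an $(\epsilon,\eta,\gamma)$-accurate abstraction of height $H$, with $\lambda\equiv1$, in which every abstract strategy loses at least $L-UH/m$.
\end{theorem}

The proof is in Appendix~\ref{app:tight}. An optimal abstract strategy of a one-player game is a Nash equilibrium of the abstraction. Letting $m\to\infty$ therefore shows that $L$ cannot be lowered in Theorem~\ref{thm:nash}(a), or in the Nash guarantee of Corollary~\ref{cor:exist}. The order $\eta\sqrt H$ in~\eqref{eq:L} is also correct: by the central limit theorem, $\tau_H(c/\sqrt H)\to2\Phi(c/2)-1$, where $\Phi$ is the standard normal distribution function.

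Our height-independent reward term relies on bootstrapped regret in Theorem~\ref{thm:regret}, and on inherited stakes in both theorems. The next two propositions, proved in Appendix~\ref{app:necessary}, show that neither requirement can be dropped. In both, $U=1$ and~\eqref{eq:ratio} holds with $\eta=0$.

\begin{proposition}\label{pro:cfr}
Let $H\ge3$ and $0<\epsilon\le1/(H+2)$. There is a one-player game with an $(\epsilon,0,0)$-accurate abstraction of height $H$, and an abstract strategy that has zero immediate regret everywhere and loses at least $(H-2)\epsilon/2$. CFR on the abstraction, started from the uniform strategy, plays this strategy at every iteration after the first.
\end{proposition}

\begin{proposition}\label{pro:stakes}
Let $H\ge1$, $0<\epsilon<1$ and $m\ge2$. If stakes need not be inherited, there is a one-player game with a CRSWF abstraction of height $H$ and reward errors at most $\epsilon$ in which every abstract strategy loses $1-(1-\epsilon+\epsilon/m)^H$.
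\end{proposition}

A small change to CFR avoids the loss in Proposition~\ref{pro:cfr}. Fix a representative $I^\bullet$ in each abstract set $I'$, and put all weight on it. At iteration $t$, \emph{bootstrapped CFR} computes
\[
g^t(I',a)=\pi^{\sigma^t}_{-i}(I^\bullet)\bigl(\tQ^{\sigma^t}(I^\bullet,a)-\tV^{\sigma^t}(I^\bullet)\bigr).
\]
It then chooses $\sigma^{t+1}(I',a)$ proportional to $(\sum_{s\le t}g^s(I',a))^+$, or uniformly if these numbers all vanish. Like CFR, it stores one regret per abstract action. The update is regret matching~\cite{HM00}. The vector $g^t(I',\cdot)$ is orthogonal to the positive part of the preceding sum, which gives the standard estimate
\begin{equation}\label{eq:rm}
\max_a\sum_{t\le T}g^t(I',a)\le\Bigl(\sum_{t\le T}\sum_ag^t(I',a)^2\Bigr)^{1/2}.
\end{equation}

\begin{theorem}\label{thm:alg}
Suppose that there are no checkpoints, reward errors are at most $\epsilon$, and~\eqref{eq:ratio} holds with $\eta=0$. Let Player $i$ have $n_i$ abstract information sets and use bootstrapped CFR against any sequence of abstract strategies. After $T$ iterations, her average regret with respect to all her strategies in $\Gamma$ is at most
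\[
2\epsilon+Un_i\sqrt{|A|/T}.
\]
\end{theorem}

\begin{proof}
We have $\pi^\sigma_{-i}(I)=\sum_{z\in Z_I}\pi^\sigma_{-i}(z)\pi^\sigma_i(I,z)$, where the last factor is the player's contribution from $I$ to $z$. Conditions 1 and 2 thus give $\pi^\sigma_{-i}(I)=c_{I,I^\bullet}\pi^\sigma_{-i}(I^\bullet)$ for every abstract $\sigma$. In particular, the representative is live whenever some member is.

Define $\tilde u(z)=\delta_{I,I^\bullet}u(\phi_{I,I^\bullet}(z))$, where $I$ is the player's last information set before $z$. Put $\tilde u(z)=u(z)$ if there is none. Then $|\tilde u-u|\le\epsilon$, so replacing $u$ by $\tilde u$ changes average regret by at most $2\epsilon$. Merged sets have identical label distributions. By induction on height, the bootstrapped values at live sets are therefore the ordinary values for the payoff $\tilde u$.

Fix a strategy $\rho$ in $\Gamma$. Telescoping these values along play, its gain under $\tilde u$ at iteration $t$ is
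\[
\sum_{I,a}\pi^\rho_i(I)\rho(I,a)\,\pi^{\sigma^t}_{-i}(I)\bigl(\tQ^{\sigma^t}(I,a)-\tV^{\sigma^t}(I)\bigr)=\sum_{I',a}k^\rho(I',a)\,g^t(I',a),
\]
where $k^\rho(I',a)=\sum_{I\in\cP(I')}\pi^\rho_i(I)\rho(I,a)c_{I,I^\bullet}\delta_{I,I^\bullet}$ does not depend on $t$. Put $k^\rho(I')=\sum_ak^\rho(I',a)$. Since play visits $I'$ at most once,
\[
k^\rho(I')\,|g^t(I',a)|=\sum_{I\in\cP(I')}\pi^{\rho,\sigma^t_{-i}}(I)\,\bigl|\tQ^{\sigma^t}(I,a)-\tV^{\sigma^t}(I)\bigr|\le U.
\]
By~\eqref{eq:rm}, each $I'$ contributes at most $U\sqrt{|A|T}$ to the total gain. Sum over $I'$ and divide by $T$.
\end{proof}

Suppose that both players of a two-player constant-sum game run this algorithm. Let $\bar\rho_i$ be the usual reach-weighted average of Player $i$'s iterates. The two best-response gains at $\bar\rho$ sum to at most the sum of the two regret bounds.

The strategy $\bar\rho_i$ need not be abstract, but we can store $\bar\beta_i(I',a)\propto\sum_tk^{\sigma^t_i}(I',a)$ in its place. This is the strategy that Proposition~\ref{pro:project} constructs from $\bar\rho_i$ against every abstract opponent, because the factor $\pi_{-i}(I^\bullet)$ cancels. Given any $\rho_2$, apply that proposition first to Player 2 and then to Player 1. We obtain an abstract $\beta_2$ with
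\[
u_2(\bar\beta_1,\rho_2)\le u_2(\bar\beta_1,\beta_2)+\epsilon\le u_2(\bar\rho_1,\beta_2)+2\epsilon.
\]
The same holds with the players exchanged. Hence the best-response gains in $\Gamma$ at the abstract profile $\bar\beta$ sum to at most $8\epsilon+U(n_1+n_2)\sqrt{|A|/T}$.

\section{Discussion}

The three kinds of error have different worst-case costs at an equilibrium of the abstraction. Reward error is paid once, relative probability error on the order of $\sqrt H$ times, and additive probability error $H$ times. This suggests that algorithms for building deep abstractions should distinguish relative from additive differences in probabilities. Proposition~\ref{pro:cfr} shows that the solver matters too: on the same abstraction, CFR can lose a factor of order $H$ more than an equilibrium does.

Our results have some limits. We use one payoff bound $U$ and scalings that are ratios of stakes, while~\cite{KS16} uses local payoff bounds and arbitrary pairwise scalings, so their expression can be smaller on particular instances. The self-trembling guarantees are optimal only up to their factors $2$ and $4$. Finally, Theorem~\ref{thm:alg} assumes that there is no nature error. With nature error, Corollary~\ref{cor:exist} shows that an abstract profile with loss $L$ exists. We leave open whether loss $O(L)$ can be reached efficiently in zero-sum games with memory proportional to the size of the abstraction.

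\appendix

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\begin{proof}
We use the extremal pair of distributions on four symbols from~\cite{KOV15}:
\[
M_1=\bigl(\gamma,\,(1-\gamma)p,\,(1-\gamma)q,\,0\bigr),\qquad M_0=\bigl(0,\,(1-\gamma)q,\,(1-\gamma)p,\,\gamma\bigr).
\]
Since $p=e^\eta q$, we have $d_\eta(M_1,M_0)=\gamma$. Let $S$ be the set of strings of length $H$ that are more likely under the product $M_1^H$ than under $M_0^H$. Only strings over the two middle symbols can have positive probability under both products, so
\[
M_1^H(S)-M_0^H(S)=1-(1-\gamma)^H(1-\tau_H(\eta)).
\]

The game has $H$ rounds, and the player observes everything. In each round nature draws a uniform signal from $\{1,\dots,m\}$, and the player names a number in this set. Nature then draws a symbol from $M_1$ if she named the signal, and from $M_0$ otherwise. She receives $U-\epsilon$ if the final string of symbols lies in $S$. Separately, she receives $\epsilon$ if she named the last signal.

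The abstraction retains only the symbols drawn so far. The bijection between two merged sets keeps the current action and all later moves, so the abstraction is CRSWF. The label of a step corresponds to the new symbol, whose distribution is $M_0$ or $M_1$. Matched leaves have the same string of symbols, so their payoffs differ by at most $\epsilon$. Hence the abstraction is $(\epsilon,\eta,\gamma)$-accurate.

Always naming the signal earns $\epsilon+(U-\epsilon)M_1^H(S)$. An abstract strategy names each signal with probability $1/m$, whatever happened in earlier rounds. It names at least one with probability at most $H/m$. Conditional on naming none, the string has distribution $M_0^H$. So it earns at most $(U-\epsilon)M_0^H(S)+UH/m$. The difference between these two amounts is $L-UH/m$.
\end{proof}

\section{Proofs of Propositions~\ref{pro:cfr} and~\ref{pro:stakes}}\label{app:necessary}

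\begin{proof}[Proof of Proposition~\ref{pro:cfr}]
The game has stages $1,\dots,H$ and a flag $b\in\{0,1\}$, which nature initially draws uniformly. The player observes everything. At stage $j$, the action \emph{take} ends the game with payoff $s_j(b)=\frac12+\frac{j\epsilon}2+b\epsilon$, and \emph{spoil} ends it with payoff $1-s_j(b)$. If $j<H$ there are three more actions. The action \emph{wait} moves to stage $j+1$ with flag $0$. Each of two \emph{gamble} actions ends the game with payoff $\frac12$ with probability $\frac12$, and otherwise moves to stage $j+1$ with flag $1$.

The abstraction retains only $j$, and the bijections keep the current action and all later moves. All payoffs lie in $[0,1]$, reward errors are at most $\epsilon$ with $\lambda\equiv1$, and~\eqref{eq:ratio} holds with $\eta=0$.

At every stage, the weights $\nu\propto\pi_{-i}$ give each flag probability $\frac12$. Under the strategy of always taking, the $\nu$-averaged action values at stage $j$ are
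\[
\text{take and wait: }\tfrac12+\tfrac{(j+1)\epsilon}2,\qquad\text{gamble: }\tfrac12+\tfrac{(j+3)\epsilon}4,\qquad\text{spoil: }\tfrac12-\tfrac{(j+1)\epsilon}2.
\]
Since $j\ge1$, no action is better than taking, and all immediate regrets are zero. These weights also meet the convention of~\cite{KS16}, because only stage 1 is reached. Always taking earns $\frac12+\epsilon$, whereas waiting until stage $H$ and then taking earns $\frac12+\frac{H\epsilon}2$.

Under the uniform strategy every decision node has value $\frac12$, by backward induction. So after the first CFR iteration, take is the only action with positive regret at each stage. The second iterate always takes. It adds zero to the regret of take and a nonpositive amount to the other regrets, so all later iterates are the same.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:stakes}]
In each of $H$ rounds, the player sees a uniform signal from $\{1,\dots,m\}$ and names a number in this set. Her payoff is $(1-\epsilon)^k$, where $k$ counts the rounds in which she misses the signal. The abstraction retains only the round, and the bijections keep the current action and all later moves.

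Let $\lambda(I)=(1-\epsilon)^{k(I)}$, where $k(I)$ counts the misses before $I$. Then $u(z)$ and $\delta_{I,\bI}u(\phi(z))$ are powers of $1-\epsilon$ whose nonnegative exponents differ by at most one. So the reward errors are at most $\epsilon$. The optimal payoff is $1$. Every abstract strategy misses independently in each round with probability $1-1/m$, and therefore earns $(1-\epsilon+\epsilon/m)^H$.
\end{proof}

\section{Distribution error must account for the other players}\label{app:beliefs}

In~\cite{KS16}, the distribution error of a node $s\in I$ is the absolute difference between $\pi_0(s)/\pi_0(I)$ and the same ratio at the matched node. These errors are multiplied by a payoff bound, summed over $s$, and weighted by $\pi^\sigma_{-i}(I)$. The following example explains why we use the beliefs induced by $\sigma_{-i}$, or else the ratio condition~\eqref{eq:ratio}.

Let $0<t<\frac14$. Nature draws a uniform bit $x$. It then sets $y=\bot$, $y=x$ or $y=1-x$ with probabilities $1-t$, $3t/4$ and $t/4$. Player 2, whose payoffs are all zero, sees only whether $y=\bot$. He either stops the game with payoffs zero or continues. If he continues, Player 1 sees $x$, names a bit, and earns $1$ if it equals $y$.

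Merge Player 1's two information sets, matching nodes with equal $y$. The reward and transition errors are zero, and the total distribution error as defined above is $t$. Let Player 2 continue exactly when $y\ne\bot$. Every abstract strategy of Player 1 then earns $t/2$, so we have a Nash equilibrium of the abstraction with zero immediate regret. Her information sets are reached with total probability $t$, and the bound evaluates to $t^2$. Naming $x$, however, gains $t/4>t^2$.

\end{document}
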